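# METRICS DEFINED BY HYPERBOLIC VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen and Rao found that 1/2 is the critical power for making a metric out of an averaged Bregman divergence. We show that the same law governs hyperbolic volume. Let $S$ be a closed surface of genus at least two, and let $V_R(X,Y)$ be the renormalized volume of the quasi-Fuchsian manifold with conformal boundaries $X,Y$. Then $V_R^{\,r}$ is a metric on the Teichmüller space of $S$ exactly when $0<r\le 1/2$, and $V_R$ itself satisfies the triangle inequality up to the additive constant $3\pi|\chi(S)|\log 2$. We extend the latter inequality to all oriented hyperbolic 3-manifolds that are closed, or convex cocompact with incompressible boundary. Cutting such a manifold along an embedded incompressible copy of $S$, and giving both new ends the same conformal structure, lowers the renormalized volume by at most that constant. The proofs express renormalized volume through log-determinants of Dirichlet energies.

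**Key words.** Metrics, Bregman divergence, renormalized volume, Teichmüller space, Fuglede–Kadison determinant

**AMS subject classifications.** 57K32, 30F60, 46L10, 94A17

The averaged Bregman divergence of a convex function $F$ is
$$m_F(x,y)=\tfrac12(F(x)+F(y))-F\big(\tfrac12(x+y)\big).$$
For smooth $F$ it vanishes to second order on the diagonal, so no power of it above $1/2$ is a metric. Chen, Chen and Rao [10] proved that, in one variable and with $F''>0$, the power $1/2$ is a metric precisely when $\log F''$ is convex. Quantities already in use, such as log-likelihood ratios, thus acquire a triangle inequality once they are recognized as a suitable $m_F$. The case $F=-\log$, the Itakura–Saito divergence, was later extended to matrices by Sra [24] and to tracial von Neumann algebras by Zhang [27].

We apply this strategy to a quantity with no evident convex generator. Two conformal structures $X,Y$ on a closed surface $S$ of genus at least two bound a unique quasi-Fuchsian 3-manifold. Its volume is infinite, but it has a finite renormalized volume $V_R(X,Y)$ [17, 25]. This function resembles a distance. It is symmetric, and it is positive off the diagonal [5]. It is also coarsely comparable to the Weil–Petersson distance, with multiplicative constants depending on $S$ [6, 23]. Agol asked whether it is a metric [11, Problem 5.7]. Masai [20] showed that the triangle inequality fails, and built a different, possibly asymmetric, distance from the horofunctions of $V_R$.

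The triangle inequality for $V_R$ compares a manifold with the two pieces obtained by cutting it along a surface. The same comparison can be made for any hyperbolic 3-manifold containing a closed incompressible surface. For closed manifolds, Agol, Storm and Thurston [1] used the Ricci flow to bound the volume from below in terms of the pieces. A triangle inequality bounds it from above.

Our tool is a determinant formula for renormalized volume. Its closest predecessor is the identity of Takhtajan and Teo [26] between the universal Liouville action of a Weil–Petersson quasicircle and a Fredholm determinant, whose variation goes back to Schiffer [22]. That determinant diverges for the fractal limit sets met here, and we use a determinant per fundamental domain instead. Representing a conformal structure by its Dirichlet form is an idea of Nag and Sullivan [21]. For closed manifolds, a link between volume and such determinants is known through $L^2$-torsion [18, Chapter 3].

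The main results are as follows, with $\kappa=3\pi|\chi(S)|$.

1. The function $\operatorname{arccosh}\exp(V_R/\kappa)$ is a metric on Teichmüller space, and $V_R^{\,r}$ is a metric if and only if $0<r\le1/2$ (Theorem 2.3).
2. Let $N$ be closed, or convex cocompact with incompressible boundary. Cut it along an embedded incompressible copy of $S$, and give both new ends any one conformal structure. The resulting manifold $M$ satisfies $V_R(N)\le V_R(M)+\kappa\log2$ (Theorem 2.9). For quasi-Fuchsian $S$ this comes from an exact gluing formula (Theorem 2.8).
3. If a closed hyperbolic $N$ is obtained by gluing the two boundary components $Z_1,Z_2$ of a compact hyperbolic manifold $M$ with totally geodesic boundary, then (Theorem 2.10)
$$\operatorname{vol}(M)\le \operatorname{vol}(N)\le \operatorname{vol}(M)+V_R(Z_1,Z_2)+\kappa\log 2 .$$
The lower bound is due to [1]. Our proof of it does not use the Ricci flow.

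## 1. Preliminaries and notations

All manifolds are oriented. Throughout, $S$ is a closed connected surface of genus at least two, $\mathcal T(S)$ is its Teichmüller space, and
$$\kappa:=3\pi|\chi(S)|. \tag{1.1}$$

Let $G$ be a torsion-free nonelementary convex cocompact Kleinian group with domain of discontinuity $\Omega$. We call $G$ and $M=\mathbb H^3/G$ *admissible* if all components of $\Omega$ are simply connected, that is, if the boundary is incompressible. Closed manifolds are included.

When $\Omega\ne\emptyset$ we use the following standard facts [19]. The limit set has area zero. The conformal boundary $\partial M=\Omega/G$ is a finite union of closed Riemann surfaces. The stabilizer of each component of $\Omega$ is quasi-Fuchsian. A $G$-invariant Beltrami coefficient $\mu$, with $\|\mu\|_\infty<1$, gives a quasiconformal map $w^\mu$ and an admissible manifold
$$M_\mu=\mathbb H^3/w^\mu G(w^\mu)^{-1},$$
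which depends only on the marked conformal structure that $\mu$ defines on $\partial M$.

### 1.1. Traces and determinants

A Hilbert $G$-module is a Hilbert space with a unitary action of $G$ that embeds equivariantly and isometrically in a Hilbert sum of copies of $\ell^2(G)$. Its equivariant operators carry the von Neumann trace $\operatorname{Tr}$, which is independent of the embedding, and its dimension is $\dim=\operatorname{Tr}1$ [18, Chapter 1].

On modules of finite dimension the trace is finite and faithful, and $\operatorname{Tr}AB=\operatorname{Tr}BA$. For such modules put
$$\tau=\operatorname{Tr}/\dim,\qquad \log\operatorname{Det}T=\operatorname{Tr}\log|T|\in[-\infty,\infty).$$
We need four known facts.

**(D1)** $\operatorname{Det}$ is multiplicative, invariant under adjoints, and monotone on positive operators [12]. Block elimination gives $\operatorname{Det}(1+AB)=\operatorname{Det}(1+BA)$, also for maps between two modules.

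**(D2)** If $A$ is positive and invertible and $\iota$ is any isometry, then $\iota^*(\log A)\iota\le\log(\iota^*A\iota)$ [15]. For every $A\ge0$, $\tau\log A\le\log\tau A$.

**(D3)** Suppose that $G$ permutes the summands of $\bigoplus_i V_i$ with finitely many orbits, and that each $V_i$ is a module of finite dimension over its stabilizer $G_i$. Then $\operatorname{Tr}T=\sum\operatorname{Tr}_{G_i}T_{ii}$, with one $i$ from each orbit. For $T\ge0$, applying (D2) to $T+\epsilon$ gives Fischer's inequality
$$\log\operatorname{Det}T\le\sum\log\operatorname{Det}_{G_i}T_{ii}. \tag{1.2}$$

**(D4)** There is a finite positive measure $\nu$ on the spectrum of $T$, its Brown measure [8], such that $\operatorname{Tr}T^n=\int\lambda^n\,d\nu$ for $n\ge0$ and $\log\operatorname{Det}(1-zT)=\int\log|1-z\lambda|\,d\nu$ for $z\in\mathbb C$.

### 1.2. The averaged Itakura–Saito divergence

**Definition 1.1.** *On the positive invertible equivariant operators of a module of finite dimension, let $F(A)=-\tau\log A$. Its averaged Bregman divergence is*
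$$m_F(A,B)=\tau\log\frac{A+B}2-\frac12\tau\log A-\frac12\tau\log B. \tag{1.3}$$

That $\sqrt{m_F}$ is a metric is known [10, 24, 27]. We need a sharper inequality.

**Lemma 1.2.** *We have $m_F(A,B)\ge0$, with equality only for $A=B$. If $u=m_F(A,B)$ and $v=m_F(B,C)$, then*
$$m_F(A,C)\le u+v+\log\Big(1+\sqrt{(1-e^{-2u})(1-e^{-2v})}\Big). \tag{1.4}$$
*Hence $\operatorname{arccosh}\exp m_F$ and $\sqrt{m_F}$ are metrics, and $m_F(A,C)\le u+v+\log2$.*

*Proof.* By (D1), $m_F$ is unchanged when both arguments are multiplied by $B^{-1/2}$ on each side. So assume $B=1$. Put $a=(A-1)(A+1)^{-1}$ and $c=(C-1)(C+1)^{-1}$. Functional calculus gives
$$u=-\tfrac12\tau\log(1-a^2),\qquad v=-\tfrac12\tau\log(1-c^2).$$
This proves the first assertion. By (D2) it also gives $\tau(a^2)\le1-e^{-2u}$ and $\tau(c^2)\le1-e^{-2v}$.

From $(1-a)(A+C)(1-c)=2(1-ac)$ and (D1),
$$m_F(A,C)=u+v+\tau\log|1-ac|.$$
Since $\tau|1-ac|\le1+\tau(a^2)^{1/2}\tau(c^2)^{1/2}$, (D2) yields (1.4).

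For $u=\log\cosh s$ and $v=\log\cosh t$ with $s,t\ge0$, the right side of (1.4) equals $\log\cosh(s+t)$. Its last term is at most $\log 2$ and at most $2\sqrt{uv}$. The remaining assertions follow. □

### 1.3. Renormalized volume

The hyperbolic metric on $\partial M$ determines in each end of $M$ a family of equidistant surfaces, the Epstein surfaces. For large $r$ they bound a compact region $M^r$. With $H$ the average of the principal curvatures,
$$V_R(M)=\operatorname{vol}(M^r)-\frac12\int_{\partial M^r}H\,dA-\pi r|\chi(\partial M)| \tag{1.5}$$
is independent of $r$. We follow the normalization of [5], in which Fuchsian manifolds have $V_R=0$. For closed $M$, $V_R$ is the volume. For disconnected manifolds we add over the components.

Write $\mathrm{QF}(X,Y)$ for the quasi-Fuchsian manifold with boundary $X\sqcup\overline Y$, so that $\mathrm{QF}(X,X)$ is Fuchsian. Its renormalized volume is $V_R(X,Y)$. We use three known results.

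First, $V_R$ is a smooth function of the conformal boundary, and
$$\frac{d}{dt}\Big|_{t=0}V_R(M_{t\mu})=-\operatorname{Re}\int_{\Omega/G}\mu\,\mathcal Sf\,dx\,dy. \tag{1.6}$$
Here $f$ maps each component of $\Omega$ conformally onto the unit disc, and $\mathcal S$ is the Schwarzian derivative [17, 25], [5, Theorem 3.8]. The formula is often written with the Schwarzian of $f^{-1}$ and a plus sign.

Second, the volume $V_C$ of the convex core satisfies
$$V_C(M)-3\pi|\chi(\partial M)|\le V_R(M)\le V_C(M), \tag{1.7}$$
and $V_R=V_C$ when the core has totally geodesic boundary [5].

Third, if $\psi$ is pseudo-Anosov with mapping torus $N_\psi$, then [7, 16]
$$V_C(\mathrm{QF}(\psi^{-n}X,\psi^nX))=2n\operatorname{vol}(N_\psi)+O(1). \tag{1.8}$$

### 1.4. Dirichlet energies

Let $\mathcal L$ be the space of complex one-forms $\alpha=p\,dz+q\,d\bar z$ on the sphere for which the conformally invariant norm
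$$\|\alpha\|^2=2\int(|p|^2+|q|^2)\,dx\,dy$$
is finite. Let $E=\{du:u\in W^{1,2}(\widehat{\mathbb C})\}$, a closed subspace with projection $P_E$.

For an open set $O$, let $E_0(O)\subset E$ be the closure of $dC_c^\infty(O)$. Let $H(O)$ be the space of square integrable harmonic forms on $O$, extended by zero, and let $P_O$ be the projection onto it. By Weyl's lemma, the closed square integrable forms on $O$ make up $E_0(O)\oplus H(O)$.

Push-forward by a quasiconformal map $w$ is bounded and invertible on $\mathcal L$. It preserves $E$ and carries $E_0(O)$ onto $E_0(wO)$. A change of variables gives
$$\mathcal E_\mu(\alpha):=\|w^\mu_*\alpha\|^2=2\int\frac{|p-\bar\mu q|^2+|q-\mu p|^2}{1-|\mu|^2}\,dx\,dy. \tag{1.9}$$

**Definition 1.3.** *For admissible $G$ with $\Omega\ne\emptyset$, put $L=E\ominus E_0(\Omega)=E\cap H(\Omega)$. For $G$-invariant $\mu$, define the positive invertible equivariant operator $Q_\mu$ on $L$ by*
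$$\langle Q_\mu\alpha,\alpha\rangle=\min_{\beta\in E_0(\Omega)}\mathcal E_\mu(\alpha+\beta). \tag{1.10}$$

Thus $Q_\mu$ records the least energy of a function with given values on the limit set. Since $G$ acts freely and properly on the set $\Omega$ of full measure, $\mathcal L$ and $L$ are Hilbert $G$-modules.

## 2. Square root metrics

### 2.1. Volume as an averaged Bregman divergence

The following theorem rests on a kernel computation, which is given in the appendix.

**Theorem 2.1 (Determinant formula).** *If $M$ is admissible and not closed, then $\dim L=\frac12|\chi(\partial M)|$, and for every invariant Beltrami coefficient $\mu$,*
$$V_R(M_\mu)-V_R(M)=3\pi\log\operatorname{Det}Q_\mu. \tag{2.1}$$

Fix a Fuchsian group $\Gamma$ with $\mathbb H/\Gamma=S$, where $\mathbb H$ and $\mathbb H^*$ denote the upper and lower half-planes. Put $\mathcal D=H(\mathbb H)$. For a $\Gamma$-invariant $\mu$ on $\mathbb H$, define $A_\mu$ on $\mathcal D$ by
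$$\langle A_\mu x,x\rangle=\min_{\beta\in E_0(\mathbb H)}\mathcal E_\mu(x+\beta).$$

**Corollary 2.2.** *We have $\dim\mathcal D=|\chi(S)|$. The operator $A_\mu=:A_X$ depends only on the point $X\in\mathcal T(S)$ defined by $\mu$, the map $X\mapsto A_X$ is injective, and*
$$\operatorname{Det}A_X=1,\qquad V_R(X,Y)=3\pi\log\operatorname{Det}\frac{A_X+A_Y}{2}=\kappa\,m_F(A_X,A_Y). \tag{2.2}$$

*Proof.* Let $c(z)=\bar z$. For the group $\Gamma$,
$$L=\{x+c^*x:x\in\mathcal D\}. \tag{2.3}$$
Indeed, a harmonic function of finite energy on a round disc lies in $W^{1,2}$, and so does its even extension. Conversely, if $du\in L$, then $u-u\circ c$ has trace zero on the circle, so its differential lies in $E_0(\Omega)\cap L=0$.

Hence $x\mapsto(x+c^*x)/\sqrt2$ is an equivariant unitary from $\mathcal D$ onto $L$, which gives the dimension. Let $\mu,\nu$ define $X,Y$. Consider the coefficient equal to $\mu$ on $\mathbb H$ and to the reflection of $\nu$ on $\mathbb H^*$. The minimum in (1.10) splits over the two half-planes, so the unitary turns the operator (1.10) into $(A_\mu+A_\nu)/2$. By Theorem 2.1,
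$$V_R(X,Y)=3\pi\log\operatorname{Det}\tfrac12(A_\mu+A_\nu).$$
Taking $\nu=\mu$ gives $\operatorname{Det}A_\mu=1$, and therefore $V_R(X,Y)=\kappa\,m_F(A_\mu,A_\nu)\ge0$.

If $X=Y$, Lemma 1.2 now gives $A_\mu=A_\nu$. If $A_X=A_Y$, then $(X,Y)$ minimizes $V_R$, so $\mathcal Sf=0$ by (1.6). The components of $\Omega$ are then round, the manifold is Fuchsian, and $X=Y$. □

### 2.2. The critical power 1/2

**Theorem 2.3.** *On $\mathcal T(S)$ the following hold.*

1. *$\delta:=\operatorname{arccosh}\exp(V_R/\kappa)$ is a metric, invariant under the mapping class group.*
2. *For $r>0$, $V_R^{\,r}$ is a metric if and only if $r\le1/2$.*
3. *$V_R\le\kappa\delta\le V_R+\kappa\log2$, and*
$$V_R(X,Z)\le V_R(X,Y)+V_R(Y,Z)+\kappa\log2. \tag{2.4}$$
4. *The convex core volume of $\mathrm{QF}(X,Y)$ differs from the metric $\kappa\delta(X,Y)$ by at most $2\kappa$.*

*Proof.* Lemma 1.2 and Corollary 2.2 give (2.4) and show that $\delta$ and $\sqrt{V_R}$ are metrics. Smaller positive powers of a metric are metrics, and $V_R$ does not depend on the marking. The first inequalities in (3) come from $t-\log2\le\log\cosh t\le t$ for $t\ge0$. Together with (1.7) they give (4).

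Suppose that $V_R^{\,r}$ is a metric for some $r>1/2$. Join $X_0\neq X_1$ by a smooth path $X_t$. Since $V_R$ is smooth, nonnegative and zero on the diagonal, $V_R(X_s,X_t)\le K|s-t|^2$ for some $K$. Dividing the path into $n$ parts gives
$$V_R(X_0,X_1)^r\le K^rn^{1-2r}\to0,$$
a contradiction. □

**Remark 2.1.** The constant in (2.4) has the optimal order in the genus. By (2), some triple in genus two violates the triangle inequality for $V_R$. Lifting it to a cover of genus $g$ multiplies the defect by $g-1$.

Let $d_{WP}$ be the Weil–Petersson distance, normalized by $\|\mu\|^2=\int|\mu|^2dA$ for harmonic Beltrami differentials. Let $\|\psi\|_{WP}=\inf_Xd_{WP}(X,\psi X)$.

**Corollary 2.4.** *We have $V_R\le\kappa\log\cosh(d_{WP}/\sqrt{2\kappa})$. For pseudo-Anosov $\psi$ and every $X$,*
$$\operatorname{vol}(N_\psi)\le\kappa\,\delta(X,\psi X)\le V_R(X,\psi X)+\kappa\log2. \tag{2.5}$$
*In particular $\operatorname{vol}(N_\psi)\le\sqrt{\kappa/2}\,\|\psi\|_{WP}$.*

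*Proof.* Near the diagonal, $V_R(X,Y)=\frac12\langle J(X-Y),X-Y\rangle_{WP}+O(|X-Y|^3)$ in local coordinates, with $J=J_Y\ge0$. By (1.6), the differential in $Y$ has the same norm as the image of $X$ under the Bers embedding based at $Y$.

The derivative of this embedding at its base point sends $-2y^2\varphi(\bar z)$ to $\varphi$ (the Ahlfors–Weill formula [2]), so it halves the Weil–Petersson norm. Hence $\|Jv\|=\frac12\|v\|$ for all $v$, and $J=\frac12$. Thus $\delta=(1+o(1))\,d_{WP}/\sqrt{2\kappa}$ near the diagonal, locally uniformly. Subdividing paths and using the triangle inequality gives $\delta\le d_{WP}/\sqrt{2\kappa}$ everywhere.

By (1.7), (1.8) and Theorem 2.3,
$$2n\operatorname{vol}(N_\psi)+O(1)=\kappa\,\delta(\psi^{-n}X,\psi^nX)\le2n\kappa\,\delta(X,\psi X).$$
Divide by $2n$ and let $n\to\infty$. □

The constant $\sqrt{\kappa/2}$ is smaller than the one in [7, 23] by the factor $\sqrt3$.

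### 2.3. Extension to manifolds cut along a surface

Let $N=\mathbb H^3/G$ be admissible, and let $S\subset N$ be embedded and incompressible. For $W=(W_1,W_2)\in\mathcal T(S)^2$, let $M_W$ be the admissible structure on $N\setminus S$ that keeps the conformal boundary of $N$ and has $W_1$ and $\overline{W_2}$ on the two new ends. It has one or two components.

By work of Thurston and Bonahon (see [4, 9]), either $S$ is quasi-Fuchsian, or $N$ is closed and $S$ is a fibre or splits $N$ into two twisted interval bundles. In the latter cases $M_W$ exists by simultaneous uniformization. In the first case it exists by Lemma 2.6 below.

We begin with boundary values on a quasicircle.

**Lemma 2.5.** *Let $\Gamma'=w\Gamma w^{-1}$ be a quasiconformal deformation of $\Gamma$, and put $U=w(\mathbb H)$, $U'=w(\mathbb H^*)$. There are a bounded equivariant surjection $\rho:E\to\mathcal D$ with kernel $E_0(U)\oplus E_0(U')$, and equivariant isomorphisms $j:\mathcal D\to H(U)$ and $j':\mathcal D\to H(U')$, with the following properties.*

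1. *$P_U=j\rho$ and $P_{U'}=j'\rho$ on $E$, and $jx+j'x\in E$ for all $x\in\mathcal D$.*
2. *If a $\Gamma'$-invariant $\mu$ deforms $\mathbb H^3/\Gamma'$ to $\mathrm{QF}(X,X')$, then*
$$\min_{\beta\in E_0(U)}\mathcal E_\mu(jx+\beta)=\langle A_Xx,x\rangle,\qquad \min_{\beta\in E_0(U')}\mathcal E_\mu(j'x+\beta)=\langle A_{X'}x,x\rangle .$$
3. *Suppose also that $U$ or $U'$ is a component of $\Omega$, with stabilizer $\Gamma'$, for an admissible group leaving $\mu$ invariant. Then $\rho^*$ takes values in the space $L$ of that group, and*
$$\rho\,Q_\mu^{-1}\rho^*=(A_X+A_{X'})^{-1}. \tag{2.6}$$

*Proof.* By (2.3), for $\alpha\in E$ there is a unique $x=:\rho\alpha$ with $w_*^{-1}\alpha\in x+c^*x+E_0(\mathbb H\cup\mathbb H^*)$. Put $j=P_Uw_*$ and $j'=P_{U'}w_*c^*$. These are isomorphisms because $w_*$ preserves closed forms and the spaces $E_0$. The fibre of $\rho$ over $x$ is
$$jx+j'x+E_0(U)+E_0(U'),$$
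which gives (1). The form $\mathcal E_\mu\circ w_*$ is the energy for the Beltrami coefficient of $w^\mu\circ w$, which gives (2).

In (3) we have $\Omega\subset U\cup U'$, so $E_0(\Omega)\subset\ker\rho$ and $\rho^*$ takes values in $L$. The inverse of $\rho Q_\mu^{-1}\rho^*$ represents the quadratic form
$$x\mapsto\min_{\alpha\in L,\ \rho\alpha=x}\langle Q_\mu\alpha,\alpha\rangle=\min_{\alpha\in E,\ \rho\alpha=x}\mathcal E_\mu(\alpha).$$
By (2) and the description of the fibre, this equals $\langle(A_X+A_{X'})x,x\rangle$. □

*Through Theorem 2.8, assume that $S$ is quasi-Fuchsian.* The lifts of $S$ are disjoint planes in $\mathbb H^3$. The dual tree has a vertex for each complementary region, and two opposite edges $e,\bar e$ for each plane. Write $o(e)$ and $t(e)$ for the initial and terminal vertices, and $G_v$, $G_e$ for the stabilizers. There are two orbits of edges, which we call positive and negative. Reversal exchanges them.

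Let $B_e$ be the open side of the plane of $e$ that contains the region $t(e)$. The surface $S$ separates the two ends of $\mathbb H^3/G_e$, so exactly one component $U_e$ of $\Omega(G_e)$ is adjacent to $B_e$. Disjoint sides have disjoint discs $U_e$, and consequently nested sides have nested discs. Write
$$\mathbb H^3/G_e=\mathrm{QF}(Y_1,Y_2),\qquad Y=(Y_1,Y_2),$$
where $Y_1$ belongs to the positive edges.

**Lemma 2.6.** *The groups $G_v$ are admissible, the manifolds $\mathbb H^3/G_v$ (one for each orbit) make up $M_Y$, and*
$$V_R(N)=V_R(M_Y)-V_R(Y_1,Y_2). \tag{2.7}$$

*Proof.* The complement of the closed region $v$ is the disjoint union of the $B_e$ with $o(e)=v$, and the stabilizer of $B_e$ is $G_e$. So the manifolds $\mathbb H^3/G_v$ are obtained by cutting both $N$ and $\mathrm{QF}(Y_1,Y_2)$ along $S$ and attaching the two halves of the latter to the former.

Their ends are therefore exactly the ends of $N$ and of $\mathrm{QF}(Y_1,Y_2)$. In particular $G_v$ is convex cocompact, and $\Omega(G_v)$ consists of the $U_e$ with $o(e)=v$ together with some components of $\Omega(G)$. The Epstein surfaces depend only on the end. Each term of (1.5) for $M_Y$ is thus the sum of the corresponding terms for $N$ and $\mathrm{QF}(Y_1,Y_2)$. □

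Identity (2.7) holds at the one pair $Y$ selected by the geometry of $N$. We now carry it to an arbitrary pair $W$.

Apply Lemma 2.5 to one plane and transport the result by $G$. This gives copies $\mathcal D_e=\mathcal D_{\bar e}$ of $\mathcal D$, and maps $\rho_e=\rho_{\bar e}:E\to\mathcal D_e$ and $j_e:\mathcal D_e\to H(U_e)$. Let $L_v$ be the space $L$ of $G_v$. Form the Hilbert $G$-modules
$$\mathcal V=\bigoplus_vL_v,\qquad\mathcal K=\bigoplus_e\mathcal D_e=\mathcal K_0\oplus\mathcal K_0,$$
where the two copies of $\mathcal K_0$ correspond to the positive and negative edges. Let $\sigma$ exchange them. An equivariant operator on $\mathcal D$ acts diagonally on $\mathcal K_0$, with the same determinant by (D3). Put
$$\mathbf A_W=\operatorname{diag}(A_{W_1},A_{W_2}),\qquad R:\mathcal V\to\mathcal K,\quad(R\alpha)_e=\rho_e\alpha_{o(e)}.$$
Lemma 2.5(1) and (2), with $\mu=0$, show that $R$ is bounded and $R^*\mathbf A_YR\le1$.

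Deform $M_Y$ to $M_W$ by Beltrami coefficients supported, for each $v$, on the discs $U_e$ with $o(e)=v$. Let $Q_W$ be the direct sum over $v$ of the operators (1.10). The minimum there splits over the components of $\Omega(G_v)$, so
$$Q_W=1+R^*(\mathbf A_W-\mathbf A_Y)R\ \ge\ R^*\mathbf A_WR. \tag{2.8}$$
By Theorem 2.1 and (D3),
$$3\pi\log\operatorname{Det}Q_W=V_R(M_W)-V_R(M_Y). \tag{2.9}$$
Finally, define on $\mathcal K$
$$\Pi_W=RQ_W^{-1}R^*,\qquad T_W=\begin{pmatrix}1&1\\0&0\end{pmatrix}(1-\mathbf A_W\Pi_W)+\begin{pmatrix}0&0\\1&-1\end{pmatrix}\Pi_W. \tag{2.10}$$
The block $(\Pi_W)_{fe}$ vanishes unless $o(f)=o(e)$, and the diagonal blocks are given by (2.6).

The next lemma is the main step. It uses a non-backtracking operator, as in the Ihara–Bass formula [3], and a norm estimate modeled on Haagerup's inequality [14].

**Lemma 2.7.** *$3\pi\log\operatorname{Det}T_Y=-V_R(Y_1,Y_2)-\kappa\log2$.*

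*Proof.* Let $C=A_{Y_1}+A_{Y_2}$, acting on every $\mathcal D_e$. Direct multiplication gives
$$\begin{pmatrix}1&-A_{Y_2}\\1&A_{Y_1}\end{pmatrix}T_Y=1+\sigma-C\Pi_Y=\big((1-\Theta)\sigma\big)^*,\qquad\Theta:=(\Pi_YC-1)\sigma.$$
The matrix on the left has the same determinant as $C$ on $\mathcal D$. By (2.2), it suffices to prove $\operatorname{Det}(1-\Theta)=1$.

*The blocks of $\Theta^n$.* Say that $f$ follows $e$ if $o(f)=t(e)$ and $f\ne\bar e$. Then $U_f\subset U_e$. By (2.6), the diagonal blocks of $\Pi_YC$ equal $1$. Hence $\Theta_{fe}=\rho_f\rho_e^*C$ if $f$ follows $e$, and $\Theta_{fe}=0$ otherwise.

By Lemma 2.5, $j_e^*j_e+j_{\bar e}^*j_{\bar e}=C$, and so $\langle\alpha,j_ex+j_{\bar e}x\rangle=\langle\rho_e\alpha,Cx\rangle$ for $\alpha\in E$. That is, $\rho_e^*Cx=j_ex+j_{\bar e}x$. Whenever $U_f\subset U_e$, it follows that
$$j_f\rho_f\rho_e^*Cx=(j_ex)|_{U_f}.$$
Under the maps $j_e$, then, the blocks of $\Theta$ are restrictions to smaller discs, and these compose. Thus $(\Theta^n)_{fe}=\rho_f\rho_e^*C$ if there is a path $e=e_0,\dots,e_n=f$ in which each edge follows the previous one, and $(\Theta^n)_{fe}=0$ otherwise. In a tree such a path is unique and never closed, so
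$$\operatorname{Tr}\Theta^n=0\qquad(n\ge1). \tag{2.11}$$

*The norm of $\Theta^n$.* We have $\rho_f=j_f^{-1}P_{U_f}$ and $\rho_e^*=P_E(j_{\bar e}^{-1})^*$, and the norms $\|j_e^{-1}\|$ take at most two values. It is therefore enough to estimate
$$\sum\langle P_E\xi_e,\eta_f\rangle,$$
summed over the paths just described, for finitely supported families $\xi_e\in H(U_{\bar e})$ and $\eta_f\in H(U_f)$. Write $\|\xi\|^2=\sum\|\xi_e\|^2$, and likewise for $\eta$.

Choose a root of the tree. In each path the first $k$ edges point toward the root and the others point away from it, where $0\le k\le n+1$. Fix $k$.

If $k=0$, each $f$ occurs with at most one $e$, and the discs $U_f$ occurring with a given $e$ are disjoint. The contribution is at most $\|\xi\|\|\eta\|$. The case $k=n+1$ is symmetric.

If $1\le k\le n$, let $v$ be the vertex of the path nearest the root. It is determined by either $e$ or $f$. For fixed $v$, the edge $\bar e$ ranges over the outward edges $k$ levels below $v$, and $f$ over the outward edges $n+1-k$ levels below $v$. The only constraint is that they lie in different branches at $v$.

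Let $\xi^b,\eta^b\in\mathcal L$ be the sums of these $\xi_e,\eta_f$ over the branch $b$. Outward edges at one level have disjoint discs, so the forms $\xi_e$ involved are mutually orthogonal, as are the $\eta_f$. Therefore
$$\begin{aligned}\Big|\sum_{b\ne b'}\langle P_E\xi^b,\eta^{b'}\rangle\Big|&\le\Big|\Big\langle P_E\sum_b\xi^b,\sum_b\eta^b\Big\rangle\Big|+\sum_b|\langle P_E\xi^b,\eta^b\rangle|\\&\le2\Big(\sum_b\|\xi^b\|^2\Big)^{1/2}\Big(\sum_b\|\eta^b\|^2\Big)^{1/2}.\end{aligned}$$
Summing over $v$ by the Cauchy–Schwarz inequality bounds the contribution by $2\|\xi\|\|\eta\|$. Summing over $k$ gives $\|\Theta^n\|=O(n)$.

*The determinant.* The Brown measure $\nu$ of $\Theta$ is thus carried by the closed unit disc. By (2.11) and the power series of the logarithm, $\int\log|1-r\lambda|\,d\nu=0$ for $0<r<1$. On the disc,
$$r|1-\lambda|^2\le|1-r\lambda|^2\le4.$$
Let $r\to1$. The first inequality gives $\int\log|1-\lambda|\,d\nu\le0$. The second, with Fatou's lemma, gives the reverse inequality. By (D4), $\operatorname{Det}(1-\Theta)=1$. □

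**Theorem 2.8 (Gluing formula).** *If $N$ is admissible and $S\subset N$ is embedded and quasi-Fuchsian, then for every $W\in\mathcal T(S)^2$,*
$$V_R(N)=V_R(M_W)+\kappa\log2+3\pi\log\operatorname{Det}T_W. \tag{2.12}$$

*Proof.* Put $\Phi=1+(\mathbf A_W-\mathbf A_Y)\Pi_Y$, and note that $\Pi_Y=RR^*$. By (2.8) and (D1), $\operatorname{Det}\Phi=\operatorname{Det}Q_W$ and $Q_WR^*=R^*\Phi$. The latter identity gives
$$\Pi_W\Phi=\Pi_Y,\qquad(1-\mathbf A_W\Pi_W)\Phi=1-\mathbf A_Y\Pi_Y.$$
Hence $T_W\Phi=T_Y$, and $\operatorname{Det}T_W\operatorname{Det}Q_W=\operatorname{Det}T_Y$. Now insert (2.9), Lemma 2.7 and (2.7). □

**Theorem 2.9 (Triangle inequality for cutting).** *Let $N$ be admissible and let $S\subset N$ be embedded and incompressible. Then for every $X\in\mathcal T(S)$,*
$$V_R(N)\le V_R(M_{(X,X)})+\kappa\log2. \tag{2.13}$$

*Proof.* Suppose first that $S$ is quasi-Fuchsian, and let $W$ be arbitrary. Write $A_i=A_{W_i}$ and $\widetilde\Pi=\mathbf A_W^{1/2}\Pi_W\mathbf A_W^{1/2}$. By (2.8), $0\le\widetilde\Pi\le1$. Let $b_1,b_2$ be the diagonal blocks of $\widetilde\Pi$ at a positive edge $e$ and at $\bar e$.

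The two rows of $T_W\mathbf A_W^{1/2}$ are
$$(A_1^{1/2},\,A_2^{1/2})(1-\widetilde\Pi)\qquad\text{and}\qquad(A_1^{-1/2},\,-A_2^{-1/2})\,\widetilde\Pi.$$
Since $o(e)\ne o(\bar e)$, the $(e,\bar e)$ block of every polynomial in $\widetilde\Pi$ vanishes. Also $\widetilde\Pi^2\le\widetilde\Pi$, $(1-\widetilde\Pi)^2\le1-\widetilde\Pi$ and $\operatorname{Det}\mathbf A_W=1$. Applying (1.2) to $T_W\mathbf A_WT_W^*$ therefore gives
$$2\log\operatorname{Det}T_W\le\log\operatorname{Det}\sum_{i=1}^2A_i^{1/2}(1-b_i)A_i^{1/2}+\log\operatorname{Det}\sum_{i=1}^2A_i^{-1/2}b_iA_i^{-1/2}, \tag{2.14}$$
where the determinants on the right are taken on $\mathcal D$.

If $W_1=W_2$, the right side equals $\operatorname{Tr}\log\big(b(2-b)\big)$ with $b=b_1+b_2$. This is at most $0$, because $b(2-b)\le1$. So (2.12) gives (2.13).

If $S$ is a fibre, (2.13) is (2.5). If $S$ splits $N$ into twisted interval bundles, then $N$ has a double cover $N_\psi$ in which $S$ lifts to two fibres. The corresponding cover of $M_{(X,X)}$ has the form $\mathrm{QF}(X_0,X_1)\sqcup\mathrm{QF}(X_1,\psi X_0)$. By (2.5) and (2.4),
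$$2\operatorname{vol}(N)\le V_R(X_0,\psi X_0)+\kappa\log2\le2V_R(M_{(X,X)})+2\kappa\log2.\qquad\square$$

When $N$ is quasi-Fuchsian, (2.13) is the triangle inequality (2.4).

### 2.4. How much volume does gluing add?

**Theorem 2.10.** *Let $N$ be a closed hyperbolic 3-manifold and let $S\subset N$ be embedded and incompressible. Suppose that $N$ cut along $S$ carries a hyperbolic metric with totally geodesic boundary. Call this manifold $M$, and let $Z_1,Z_2\in\mathcal T(S)$ be the structures on its two boundary components. Then*
$$\operatorname{vol}(M)\le\operatorname{vol}(N)\le\operatorname{vol}(M)+V_R(Z_1,Z_2)+\kappa\log2. \tag{2.15}$$

*Proof.* No component of $M$ is an interval bundle, so $S$ is quasi-Fuchsian. With $Z=(Z_1,Z_2)$, the convex core of $M_Z$ is $M$, and $V_R(M_Z)=\operatorname{vol}(M)$. The boundary subgroups of $M_Z$ are Fuchsian, so (2.6) gives $b_1=b_2=\frac12$ for $W=Z$.

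Since $A_1^{-1}+A_2^{-1}=A_1^{-1}(A_1+A_2)A_2^{-1}$, both terms on the right of (2.14) then equal $V_R(Z_1,Z_2)/3\pi$. The upper bound follows from (2.12).

For the lower bound we use one step of operator scaling, in the sense of [13]. As $N$ is closed, $\dim\mathcal V=|\chi(S)|$ and $Q_Z=R^*\mathbf A_ZR$. Hence $\iota=\mathbf A_Z^{1/2}RQ_Z^{-1/2}$ is an isometry, and the diagonal blocks of $\iota\iota^*$ equal $\frac12$.

Let $C=A_{Y_1}+A_{Y_2}$ as before. Apply (D2) to the block diagonal operator $\mathbf A_Z^{-1/2}C\mathbf A_Z^{-1/2}$ and take traces. There are two orbits of edges, so
$$\log\operatorname{Det}(R^*CR)-\log\operatorname{Det}Q_Z\ge\log\operatorname{Det}_\Gamma C.$$
On the other hand, $\operatorname{Tr}(R^*CR)=\operatorname{Tr}(C\Pi_Y)=2|\chi(S)|=2\dim\mathcal V$. By (D2), $\log\operatorname{Det}(R^*CR)\le|\chi(S)|\log2$. Therefore
$$\log\operatorname{Det}Q_Z\le-\log\operatorname{Det}_\Gamma(C/2).$$
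By (2.9), (2.2) and (2.7), this says $\operatorname{vol}(M)\le V_R(M_Y)-V_R(Y_1,Y_2)=\operatorname{vol}(N)$. □

## Appendix A. Proof of the determinant formula

*Proof of Theorem 2.1.* Conjugate $G$ so that $\infty$ is a limit point. Let $P$ be the projection onto $L$, and let $\alpha_n=du_n=p_n\,dz+q_n\,d\bar z$ be an orthonormal basis of $L$.

*The kernel of $P$.* Fix a component $U$ of $\Omega$, with Riemann map $f$ onto the unit disc and Green function $g$. Put
$$h(z,\zeta)=-\log|z-\zeta|-g(z,\zeta)=\log\Big|\frac{f(z)-f(\zeta)}{z-\zeta}\Big|-\log\big|1-f(z)\overline{f(\zeta)}\big|.$$
This function is smooth on $U\times U$ and harmonic in each variable.

For $\phi\in C_c^\infty(U)$ with $\int\phi=0$, define
$$v_\phi=-\frac1{2\pi}\log|\cdot|*\phi,\qquad v^0_\phi=\frac1{2\pi}\int_Ug(\cdot,\zeta)\phi(\zeta).$$
The function $v_\phi$ is smooth on the sphere, and $-\Delta v_\phi=\phi$. The form $dv^0_\phi$, extended by zero, lies in $E_0(U)$, as one sees by transferring it to the disc. The difference $dv_\phi-dv_\phi^0$ is harmonic on $\Omega$, so it equals $P\,dv_\phi$.

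Since $\langle du,dv_\phi\rangle=\int u\bar\phi$ for $du\in E$, Parseval's identity gives, for two such test functions,
$$\sum_n\Big(\int u_n\bar\phi\Big)\overline{\Big(\int u_n\bar\phi'\Big)}=\langle P\,dv_{\phi'},dv_\phi\rangle=\frac1{2\pi}\iint h(z,\zeta)\,\overline{\phi(z)}\,\phi'(\zeta).$$
Take for $\phi,\phi'$ the $\partial$ or $\bar\partial$ derivatives of a radial bump function of integral one centered at a point of $U$. The mean value property then gives, with derivatives of $h$ evaluated on the diagonal,
$$\sum_np_n\bar q_n=\frac{\partial_z\partial_\zeta h}{2\pi}=\frac{\mathcal Sf}{24\pi},\qquad\sum_n|p_n|^2=\sum_n|q_n|^2=\frac{\partial_z\partial_{\bar\zeta}h}{2\pi}=\frac{\omega}{16\pi}. \tag{A.1}$$
Here $\omega=4|f'|^2/(1-|f|^2)^2$ is the hyperbolic area density, and we used
$$\lim_{\zeta\to z}\Big(\frac{f'(z)f'(\zeta)}{(f(z)-f(\zeta))^2}-\frac1{(z-\zeta)^2}\Big)=\frac{\mathcal Sf(z)}6.$$

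*The dimension.* Let $\mathcal F$ be a Borel fundamental domain for $G$ in $\Omega$. The von Neumann trace of a positive equivariant operator on $\mathcal L$ is the ordinary trace of its compression to $\mathcal F$. For a bounded equivariant multiplication operator $b\ge0$, it follows that
$$\operatorname{Tr}(PbP)=\operatorname{Tr}(b^{1/2}Pb^{1/2})=\sum_n\langle 1_{\mathcal F}\,b\,\alpha_n,\alpha_n\rangle. \tag{A.2}$$
With $b=1$, (A.1) and the Gauss–Bonnet formula give
$$\dim L=\frac1{4\pi}\int_{\mathcal F}\omega=\frac12|\chi(\partial M)|.$$
As this is finite, (A.2) extends by linearity to self-adjoint $b$.

*The first variation.* By (1.9), for an invariant coefficient $\nu$ of small norm,
$$\mathcal E_\nu(\alpha)=\langle(1+b)\alpha,\alpha\rangle=\|\alpha\|^2-8\operatorname{Re}\int\nu\,p\bar q\,dx\,dy+O(\|\nu\|_\infty^2)\|\alpha\|^2,$$
where $b$ is a multiplication operator of norm $O(\|\nu\|_\infty)$. If $P_0$ is the projection onto $E_0(\Omega)$, then (1.10) is the Schur complement
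$$Q_\nu=1+PbP-PbP_0(1+P_0bP_0)^{-1}P_0bP=1+PbP+O(\|\nu\|_\infty^2).$$
By (A.1) and (A.2),
$$3\pi\log\operatorname{Det}Q_\nu=-\operatorname{Re}\int_{\mathcal F}\nu\,\mathcal Sf\,dx\,dy+O(\|\nu\|_\infty^2). \tag{A.3}$$
Comparing with (1.6), the two sides of (2.1) have the same first variation at $0$, for every admissible group with $\Omega\neq\emptyset$.

*Change of base point.* Fix $s\in[0,1]$ and put $w=w^{s\mu}$. Mark the objects belonging to $wGw^{-1}$ with a prime. The map $I=P'w_*:L\to L'$ is an equivariant isomorphism, and
$$w_*(\alpha+E_0(\Omega))=I\alpha+E_0(\Omega').$$
Let $\nu_t$ be the Beltrami coefficient of $w^{t\mu}\circ w^{-1}$. It depends smoothly on $t$ in $L^\infty$, and $\nu_s=0$. From $\mathcal E_{t\mu}=\mathcal E_{\nu_t}\circ w_*$ we obtain
$$Q_{t\mu}=I^*Q'_{\nu_t}I,\qquad Q_{s\mu}=I^*I.$$
The polar decomposition of $I$ and (D1) give
$$\log\operatorname{Det}Q_{t\mu}=\log\operatorname{Det}Q_{s\mu}+\log\operatorname{Det}Q'_{\nu_t}.$$
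Also $M_{t\mu}=(M_{s\mu})_{\nu_t}$. By (A.3) and (1.6), applied to $wGw^{-1}$, the function
$$t\mapsto V_R(M_{t\mu})-3\pi\log\operatorname{Det}Q_{t\mu}$$
has derivative zero at $t=s$. It is therefore constant on $[0,1]$, which proves (2.1). □
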